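\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title[Gradient noise and Stackelberg--Nash controllability]{The Lipschitz threshold for gradient noise in Stackelberg--Nash null controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Stackelberg--Nash problem for a stochastic parabolic equation whose noise contains a term $B_2\cdot\nabla y$. One leader acts locally in the drift, another acts everywhere in the diffusion, and two followers observe a common set that meets the region of the first leader. Assuming stochastic parabolicity and decay of the targets at the final time, we prove null controllability when $B_2$ and the principal coefficients are Lipschitz in space and $\frac13$-H\"older in time. The proof rests on a global Carleman estimate that treats the gradient noise as part of the principal operator. The space regularity cannot be lowered on the H\"older scale. For the Laplacian in a disc, we construct a small deterministic $B_2$, H\"older continuous of every order less than one, together with bounded random drift coefficients and irregular open sets for the followers, such that null controllability fails for a dense $G_\delta$ set of cost parameters. Noise of this regularity can also destroy unique continuation.
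\end{abstract}
\maketitle

\section{Introduction and the main results}

We ask how regular a gradient term in the noise must be for a stochastic parabolic equation to remain hierarchically controllable. Fix $T>0$, a bounded connected open set $G\subset\mathbb R^N$ with smooth boundary $\Gamma$, and nonempty open subsets $\cO,\cO_1,\cO_2,\cO_d$ of $G$. Put
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times\cO .$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(G)$, and we omit $dx\,dt$ in integrals.

Let $W$ be a real Brownian motion and $\{\mathcal F_t\}_{t\ge0}$ its augmented filtration. The space of adapted square integrable processes with values in $\mathcal X$ is $L^2_{\mathcal F}(0,T;\mathcal X)$, and
$$\mathcal U=L^2_{\mathcal F}(0,T;L^2(\cO))\times L^2_{\mathcal F}(0,T;L^2(G)),\qquad \mathcal H_i=L^2_{\mathcal F}(0,T;L^2(\cO_i)).$$
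With $\cL y=\nabla\cdot(A\nabla y)$, the state equation is
\begin{equation}\label{state}
\begin{cases}
dy-\cL y\,dt=[a_1y+B_1\cdot\nabla y+u_1\one_{\cO}+v_1\one_{\cO_1}+v_2\one_{\cO_2}]\,dt\\
\hspace{2.6cm}+[a_2y+B_2\cdot\nabla y+u_2]\,dW&\text{in }Q,\\
y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\in L^2(G).
\end{cases}
\end{equation}
The leaders are $(u_1,u_2)\in\mathcal U$ and the followers are $v_i\in\mathcal H_i$. All coefficients are real, adapted and bounded, and $A$ is symmetric. We always assume stochastic parabolicity: for some $c_0>0$,
\begin{equation}\label{par}
2A\xi\cdot\xi-(B_2\cdot\xi)^2\ge c_0|\xi|^2\qquad(\xi\in\mathbb R^N).
\end{equation}
Then \eqref{state} has a unique weak solution in $L^2_{\mathcal F}(0,T;H^1_0(G))$, with continuous paths in $L^2(G)$, and the usual energy estimate holds \cite{KR81}. The same is true of the adjoint backward equation \cite{DM}.

Given $\alpha_i,\beta_i>0$ and targets $y_{i,d}\in L^2_{\mathcal F}(0,T;L^2(\cO_d))$, the costs of the followers and of the leaders are
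$$J_i=\frac{\alpha_i}2\E\int_0^T\!\!\int_{\cO_d}|y-y_{i,d}|^2+\frac{\beta_i}2\E\int_0^T\!\!\int_{\cO_i}v_i^2,\qquad J=\frac12|(u_1,u_2)|^2_{\mathcal U}.$$
A pair $(v_1^\star,v_2^\star)$ is a Nash equilibrium if each $v_i^\star$ minimizes $J_i$ when the other controls are fixed. It exists and is unique (Proposition \ref{nash}). We call $(u_1,u_2)$ a \emph{null leader pair} if the state produced by $(u_1,u_2)$ and its Nash equilibrium satisfies $y(T)=0$ almost surely.

Our regularity assumption is that, for a constant $M_0$, almost surely on $\overline Q$,
\begin{equation}\label{reg}
|(A,B_2)|\le M_0,\qquad |(A,B_2)(t,x)-(A,B_2)(t',x')|\le M_0\big(|x-x'|+|t-t'|^{1/3}\big).
\end{equation}

\begin{thm}\label{main}
Assume \eqref{par}, \eqref{reg} and $\cO\cap\cO_d\neq\emptyset$, and let $\alpha_i,\beta_i>0$. There are constants $C,C_1>0$ with the following property. Let $\rho(t)=\exp(C_1(T-t)^{-2})$. For every $y_0\in L^2(G)$ and all targets with $\rho y_{i,d}\in L^2_{\mathcal F}(0,T;L^2(\cO_d))$, null leader pairs exist. Exactly one of them minimizes $J$, and it satisfies
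$$|(\widehat u_1,\widehat u_2)|_{\mathcal U}^2\le C\Big[\|y_0\|^2+\sum_{i=1}^2\E\int_0^T\!\!\int_{\cO_d}\rho^2y_{i,d}^2\Big].$$
\end{thm}

For the negative results, fix an increasing concave continuous function $\omega$ on $[0,2]$ with
\begin{equation}\label{osg}
\omega(0)=0,\qquad \int_0^1\frac{ds}{\omega(s)}<\infty .
\end{equation}
An example is $\omega(s)=s\log^2(20/s)$. Functions with this modulus of continuity are H\"older continuous of every order less than one. When $G$ is the unit disc of $\mathbb R^2$, we say that the coefficients are \emph{of class $(\omega,\delta)$} if:
\begin{itemize}
\item $A=I$ and $a_2=0$;
\item $a_1$ and $B_1$ are adapted, defined for all $t\ge0$, and bounded by $\delta$;
\item $B_2(x)=b(|x|)(-x_2,x_1)$ is deterministic and compactly supported in $G$, with $|B_2|\le\delta$ and $|B_2(x)-B_2(x')|\le\delta\,\omega(|x-x'|)$.
\end{itemize}

\begin{thm}\label{neg}
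Let $G$ be the unit disc, $\cO=\{|x|<1/2\}$ and $0<\delta<1$. There exist coefficients of class $(\omega,\delta)$, open sets $\cO_1=\cO_2$ and $\cO_d\supset\cO$, and a dense $G_\delta$ set $\mathcal G\subset(0,\infty)$ with the following property. If $T>0$, $y_{1,d}=y_{2,d}=0$ and $\alpha_1/\beta_1+\alpha_2/\beta_2\in\mathcal G$, then some $y_0\in L^2(G)$ admits no null leader pair.
\end{thm}

\begin{thm}\label{uc}
Let $G$ be the unit disc and $0<\delta<1$. There exist coefficients of class $(\omega,\delta)$ and a solution $y$ of \eqref{state} with all controls equal to zero such that, almost surely and for all $t\ge0$, $y(t)$ vanishes on $\{|x|<1/2\}$ and $y(t)\neq0$.
\end{thm}

\begin{rmk}
\begin{enumerate}
\item In Theorem \ref{main}, $B_2$ need not be tangent to $\Gamma$, its size is limited only by \eqref{par}, and the $\beta_i$ need not be large.
\item The set $\mathcal G$ accumulates at $0$, so the failure in Theorem \ref{neg} occurs for arbitrarily large $\beta_1,\beta_2$. If $B_2$ is replaced by a mollification and everything else is kept, Theorem \ref{main} restores controllability. Hence the critical H\"older exponent in space is $1$.
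\item The sets $\cO_1$ and $\cO_d$ in Theorem \ref{neg} have infinitely many components.
\end{enumerate}
\end{rmk}

Hierarchical control of parabolic equations goes back to Lions \cite{Lions}. Exact Stackelberg--Nash controllability was obtained in \cite{AFS,AFGS}. The stochastic problem above is that of Oukdach, Boulite, Elgrou and Maniar \cite{OBEM}; see also \cite{EO}. Theorem 1.1 of \cite{OBEM} asserts controllability for $A=I$, any bounded $B_2$ and large $\beta_i$. Its proof uses a Carleman estimate in which the noise is a source term, as it is in \cite{TZ,Liu}. The gradient noise then puts $\tau^2\theta^2|\nabla z|^2$ on the right-hand side, while the left-hand side contains only $\tau\theta^2|\nabla z|^2$. Here $\theta$ is the weight and $\tau$ is large. This term is missing from the proof of \cite[Lemma 3.4]{OBEM}. The same obstacle is described in \cite[Remark 1.3]{BER}, where gradient noise is excluded because of it. Theorem \ref{carl} below removes the obstacle under \eqref{reg}, and Theorem \ref{neg} shows that the assertion for bounded $B_2$ is false. We also obtain the backward Carleman estimate for principal coefficients that are Lipschitz in space (Theorem \ref{back}), a question raised in Remark 1.1 of both \cite{OBEM} and \cite{BER}.

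Several ideas come from earlier work. The weights are those of Fursikov and Imanuvilov \cite{FI}. The class \eqref{reg} is the one in which Koch and Tataru \cite{KT} proved deterministic unique continuation. The reduction to observability and the treatment of the coupling follow \cite{AFS,OBEM}. Passing a solution from one mode to the next at increasing frequencies is the method of Pli\'s \cite{Plis} and Miller \cite{Miller}; for refinements of the modulus of continuity see Mandache \cite{Man}. In their examples the principal coefficients are rough. Here the principal part is the Laplacian, the decay rates are changed by the It\^o correction, and Kato's inequality \cite{Kato} gives bounds that hold along almost every Brownian path.

Section \ref{s2} describes the Nash equilibrium. Section \ref{s3} contains the Carleman estimates, and Section \ref{s4} the proof of Theorem \ref{main}. Theorems \ref{neg} and \ref{uc} are proved in Section \ref{s5}, and Section \ref{s6} lists some remaining questions.

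\section{Nash equilibrium}\label{s2}

\subsection{Existence and uniqueness}
Let $\cS$ be the bounded operator on $L^2_{\mathcal F}(0,T;L^2(G))$ that maps a drift source to the solution of \eqref{state} with zero initial state and no other input.

\begin{prop}\label{nash}
For all $\alpha_i,\beta_i>0$ there is a unique Nash equilibrium. It depends linearly and continuously on $(y_0,u_1,u_2,y_{1,d},y_{2,d})$.
\end{prop}

\begin{proof}
Extend $v_i$ by zero and write $y=q+\cS(v_1+v_2)$, where $q$ does not depend on the followers. By convexity, the equilibria are the solutions of
$$\frac{\beta_i}{\alpha_i}v_i+\one_{\cO_i}\cS^*\big[\one_{\cO_d}(q+\cS(v_1+v_2)-y_{i,d})\big]=0,\qquad i=1,2.$$
The linear part has the coercive quadratic form $\E\int_Q\big[\sum_i\frac{\beta_i}{\alpha_i}v_i^2+\one_{\cO_d}|\cS(v_1+v_2)|^2\big]$, so the Lax--Milgram theorem applies.
\end{proof}

\subsection{Characterization and duality}
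Put $\mathcal M(z,Z)=-a_1z-a_2Z+\nabla\cdot(zB_1+ZB_2)$. The equations in this subsection carry homogeneous Dirichlet conditions. Computing $\cS^*$ by It\^o's formula gives $v_i^\star=-\beta_i^{-1}z^i\one_{\cO_i}$, where
$$dz^i+\cL z^i\,dt=[\mathcal M(z^i,Z^i)-\alpha_i(y-y_{i,d})\one_{\cO_d}]\,dt+Z^i\,dW,\qquad z^i(T)=0.$$
The adjoint system is
\begin{equation}\label{adj}
\begin{cases}
d\phi+\cL\phi\,dt=[\mathcal M(\phi,\Phi)+h\one_{\cO_d}]\,dt+\Phi\,dW,\qquad h=\alpha_1\psi^1+\alpha_2\psi^2,\\
d\psi^i-\cL\psi^i\,dt=[a_1\psi^i+B_1\cdot\nabla\psi^i+\beta_i^{-1}\phi\one_{\cO_i}]\,dt+[a_2\psi^i+B_2\cdot\nabla\psi^i]\,dW,\\
\phi(T)=\phi_T,\qquad\psi^i(0)=0 .
\end{cases}
\end{equation}
Thus $h=\cS(\varrho\phi)$ with $\varrho=\sum_i\frac{\alpha_i}{\beta_i}\one_{\cO_i}$. The system is uniquely solvable for each $\phi_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$. Indeed, it reduces to an equation for $\varrho^{1/2}\phi$ with the coercive operator $I+\varrho^{1/2}\cS^*\one_{\cO_d}\cS\varrho^{1/2}$.

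It\^o's formula for $\langle y,\phi\rangle+\sum_i\langle z^i,\psi^i\rangle$ yields
\begin{equation}\label{dual}
\begin{aligned}
&\E\langle y(T),\phi(T)\rangle-\langle y_0,\phi(0)\rangle-\sum_i\langle z^i(0),\psi^i(0)\rangle\\
&\qquad=\E\int_{Q_0}u_1\phi+\E\int_Qu_2\Phi+\sum_i\alpha_i\E\int_0^T\!\!\int_{\cO_d}y_{i,d}\psi^i .
\end{aligned}
\end{equation}
The terms containing $\psi^i(0)$ vanish for \eqref{adj}. We keep them for use in Section \ref{s5}.

\section{Carleman estimates with gradient noise}\label{s3}

Let $\cO'\Subset G$ be nonempty and open, and let $Q'=(0,T)\times\cO'$. By \cite{FI} there is $\eta\in C^4(\overline G)$ with $\eta>0$ in $G$, $\eta=0$ on $\Gamma$, and $\nabla\eta\ne0$ on $\overline G\setminus\cO'$. For $\lambda,\mu\ge1$ set
$$\gamma=\frac1{t^2(T-t)^2},\qquad \ell=\lambda\gamma\big(e^{\mu\eta}-e^{2\mu|\eta|_\infty}\big),\qquad\theta=e^\ell,\qquad\tau=\lambda\mu\gamma e^{\mu\eta}.$$
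Let $\sigma(t)=\lambda\mu\gamma$ and $\theta_0(t)$ be the values of $\tau$ and $\theta$ on $\Gamma$. We always take $\lambda$ large in terms of $\mu$, so that $\min\sigma$ is as large as we wish. Since $|\gamma'|\le C\gamma^{3/2}$, we then have
\begin{equation}\label{wts}
\nabla\ell=\tau\nabla\eta,\quad\nabla\tau=\mu\tau\nabla\eta,\quad\tau\ge\sigma\ge\mu^2,\quad|\ell_t|+|\tau_t|\le\tau^{3/2},\quad\theta\ge\theta_0e^{\sigma\eta}.
\end{equation}
Until $\mu$ is fixed at the end of the proof of Theorem \ref{carl}, \emph{all constants $C$ and $O(\cdot)$ are independent of both $\lambda$ and $\mu$}.

Consider
\begin{equation}\label{fw}
dz-\nabla\cdot(A\nabla z)\,dt=(f+\nabla\cdot F)\,dt+(B\cdot\nabla z+g)\,dW,\qquad z=0\text{ on }\Sigma .
\end{equation}
We call $z$ \emph{admissible} if it is a weak solution on each compact subinterval of $(0,T)$ and $\E\int_Q\theta^2(\tau^4z^2+\tau^2|\nabla z|^2)<\infty$. Weak solutions on $[0,T]$ are admissible. Write
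$$I(z)=\E\int_Q\theta^2(\tau^3z^2+\tau|\nabla z|^2).$$

\begin{thm}\label{carl}
Let $(A,B)$ satisfy \eqref{par} and \eqref{reg}, with $B$ in place of $B_2$. There are $\mu$, $\lambda_0$ and $C$, depending only on $G,\cO',\eta,T,c_0,M_0$, such that for $\lambda\ge\lambda_0$ every admissible solution of \eqref{fw} satisfies
$$I(z)\le C\Big[\E\int_{Q'}\theta^2\tau^3z^2+\E\int_Q\theta^2\big(f^2+\tau^2|F|^2+\tau^2g^2\big)\Big].$$
\end{thm}

The proof uses four lemmas. The first regularizes the coefficients at scales set by $\tau$.

\begin{lm}\label{moll}
There are adapted coefficients $(\tilde A,\tilde B)$, bounded by $M_0$ and satisfying \eqref{par}, such that
$$|\tilde A-A|\le C\tau^{-1/2},\qquad|\nabla\tilde A|\le C,\qquad|\nabla^2\tilde A|\le C\tau^{1/2},\qquad|\partial_t\tilde A|\le C\tau,$$
and the same bounds hold for $\tilde B$.
\end{lm}

\begin{proof}
Extend $(A,B)$ to $t<0$ by its value at $t=0$, and to a neighbourhood of $\overline G$ by the nearest point projection. Let $j$ be a smooth probability density supported in $(0,1)\times\{|x|<1\}$. Average $(A,B)(t',x')$ against the kernel
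$$k=\tau^{(3+N)/2}j\big(\tau^{3/2}(t-t'),\tau^{1/2}(x-x')\big),\qquad\tau=\tau(t,x).$$
Only past times enter, and \eqref{par} is preserved by Jensen's inequality. On the support of $k$, the coefficients differ from their value at $(t,x)$ by $O(\tau^{-1/2})$. The kernels $\nabla_xk$, $\nabla_x^2k$, $\partial_tk$ have integral zero. By \eqref{wts}, their $L^1$ norms are $O(\tau^{1/2})$, $O(\tau)$, $O(\tau^{3/2})$. The bounds follow.
\end{proof}

The second lemma removes $F$ and $g$.

\begin{lm}\label{lift}
Let $(A,B)$ be bounded and satisfy \eqref{par}. There is a constant $M$ such that, whenever the right-hand side below is finite, \eqref{fw} with $f=-M\tau^2w$ has an admissible solution $w$ with
$$\E\int_Q\theta^2(\tau^4w^2+\tau^2|\nabla w|^2)\le C\,\E\int_Q\theta^2\tau^2(|F|^2+g^2).$$
\end{lm}

\begin{proof}
Suppose first that $F$ and $g$ vanish for $t<\varepsilon$, and solve the equation with $w=0$ for $t\le\varepsilon$. The weight $m=\theta^2\tau^2$ satisfies $|\nabla m|\le C\tau m$ and $|m_t|\le C\tau^2m$. It\^o's formula, \eqref{par} and Young's inequality give
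$$\frac d{dt}\E\int_Gmw^2\le\E\int_Gm\Big[-\frac{c_0}2|\nabla w|^2+(C-2M)\tau^2w^2+C(|F|^2+g^2)\Big].$$
Take $2M=C+1$ and integrate. In general, apply this to $\one_{t>\varepsilon}(F,g)$. The same estimate for differences shows that the solutions converge as $\varepsilon\to0$.
\end{proof}

The third lemma is the main computation.

\begin{lm}\label{int}
Let $\mu$ be large. Let $u$ be an admissible solution of \eqref{fw} with coefficients $(\tilde A,\tilde B)$ and $F=0$. Suppose that $u,f,g$ vanish where $\sigma\eta<1$, and that
$$\mathcal N=\E\int_Q\theta^2(f^2+|\nabla g|^2+\tau^2g^2)<\infty.$$
Then $\mu I(u)\le C\mu\,\E\int_{Q'}\theta^2\tau^3u^2+C\mathcal N$.
\end{lm}

\begin{proof}
We drop the tildes. Put $v=\theta u$, $g_1=\theta g$ and $e=|\nabla v|^2+\tau^2v^2$, so that $\E\int_Q\tau e$ is comparable to $I(u)$. Set
$$n=\nabla\eta,\qquad P=A-\tfrac12B\otimes B\ge\tfrac{c_0}2I,\qquad R=An\cdot n+\tfrac12(B\cdot n)^2,$$
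$$K=B\cdot\nabla-\tau B\cdot n,\qquad S=\nabla\cdot(P\nabla)+\tau^2R .$$

\emph{Step 1: a weighted identity.} We have $dv=(Lv+\theta f)\,dt+(Kv+g_1)\,dW$, where
$$L=\nabla\cdot(A\nabla)-2\tau An\cdot\nabla+\tau^2An\cdot n-\dv(\tau An)+\ell_t .$$
Since $K^*K=-\nabla\cdot(B\otimes B\,\nabla)+\tau^2(B\cdot n)^2+\dv(\tau(B\cdot n)B)$, we get
\begin{equation}\label{split}
L+\tfrac12K^*K=S-2\tau An\cdot\nabla+r_0,\qquad r_0=\ell_t-\dv(\tau Pn)=O(\tau^{3/2}).
\end{equation}
Let $q(v,w)=\int_G(\tau^2Rvw-P\nabla v\cdot\nabla w)$ be the form of $S$. For compactly supported $v\in H^2$ and $w\in H^1$, by density,
\begin{equation}\label{comm0}
q(Kv,w)=\langle Sv,K^*w\rangle+\langle[S,K]v,w\rangle .
\end{equation}

On compact subintervals of $(0,T)$, $u$ is supported in a fixed compact subset of $G$, and $f$ and $g$ are square integrable with values in $L^2$ and $H^1$. The whole-space regularity theory \cite{KR77} then shows that $u$ is square integrable with values in $H^2$ on such intervals. So It\^o's formula applies to $q(v,v)$. Since $\E\int_Q\tau e<\infty$ and $\gamma$ is not integrable at $0$ or $T$, $\E q(v,v)$ tends to zero along sequences approaching both endpoints. Using \eqref{split} and \eqref{comm0}, we obtain
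\begin{equation}\label{ident}
0=\E\int_0^T\Big[2\|Sv\|^2-4\langle Sv,\tau An\cdot\nabla v\rangle+\langle[S,K]v,Kv\rangle+\mathcal E\Big],
\end{equation}
where
$$\mathcal E=\int_G\big[(\tau^2R)_tv^2-P_t\nabla v\cdot\nabla v\big]+2\langle Sv,\theta f+r_0v+K^*g_1\rangle+2\langle[S,K]v,g_1\rangle+q(g_1,g_1).$$

\emph{Step 2: the leading terms.} For a symmetric matrix field $\Pi$ and a vector field $X$, Rellich's identity reads
\begin{equation}\label{rel}
-2\int_G\nabla\cdot(\Pi\nabla v)\,X\cdot\nabla v=\int_G\big[2\Pi_{ij}\,\partial_iX_k\,\partial_jv\,\partial_kv-\dv(\Pi_{ij}X)\,\partial_iv\,\partial_jv\big].
\end{equation}
We have $\partial_i(\tau An)_k=\mu\tau n_i(An)_k+O(\tau)$ and $\nabla(\tau^2R)=2\mu\tau^2Rn+O(\tau^2)$. With $D=P\nabla v\cdot\nabla v-\tau^2Rv^2$, this gives
\begin{equation}\label{t1}
\begin{aligned}
-4\langle Sv,\tau An\cdot\nabla v\rangle=\int_G\big[&4\mu\tau(Pn\cdot\nabla v)(An\cdot\nabla v)+4\mu\tau^3R(An\cdot n)v^2\\
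&-2\mu\tau(An\cdot n)D+O(\tau e)\big].
\end{aligned}
\end{equation}

Next put $b=\tau B\cdot n$ and $\Pi_{ik}=P_{ij}\partial_jB_k+P_{kj}\partial_jB_i-B\cdot\nabla P_{ik}$. Then
\begin{align}
[S,K]v&=\nabla\cdot(\Pi\nabla v)-P\nabla(\dv B+2b)\cdot\nabla v-\big(\dv(P\nabla b)+B\cdot\nabla(\tau^2R)\big)v\notag\\
&=\nabla\cdot(\Pi\nabla v)-2\mu\tau(B\cdot n)\big(Pn\cdot\nabla v+\tau Rv\big)+O(\tau e^{1/2}).\label{comm}
\end{align}
By Lemma \ref{moll}, $\Pi=O(1)$ and $\nabla\Pi=O(\tau^{1/2})$. So \eqref{rel} with $X=B$ and one integration by parts show that $|\langle\nabla\cdot(\Pi\nabla v),Kv\rangle|\le C\int_G\tau e$. In the product of the middle term of \eqref{comm} with $Kv$, the mixed terms have the form $\mu\tau^2Y\cdot\nabla(v^2)$ with $Y$ and $\dv Y$ bounded. Their integral is $O(\int_G\mu^2\tau^2v^2)$. As $\mu^2\le\tau$,
\begin{equation}\label{t2}
\langle[S,K]v,Kv\rangle=\int_G\big[-2\mu\tau(B\cdot n)(Pn\cdot\nabla v)(B\cdot\nabla v)+2\mu\tau^3R(B\cdot n)^2v^2+O(\tau e)\big].
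\end{equation}
By the definitions of $P$ and $R$, the sum of \eqref{t1} and \eqref{t2} is
\begin{equation}\label{sq}
\int_G\big[4\mu\tau(Pn\cdot\nabla v)^2+4\mu\tau^3R^2v^2-2\mu\tau(An\cdot n)D+O(\tau e)\big].
\end{equation}
Thus the contribution of the noise completes two squares.

\emph{Step 3: the errors.} For $m=\mu\tau$ and for $m=2\mu\tau An\cdot n$,
\begin{equation}\label{D}
\Big|\int_GmD\Big|=\Big|\langle Sv,mv\rangle+\int_GvP\nabla v\cdot\nabla m\Big|\le\frac12\|Sv\|^2+C\int_G\tau e .
\end{equation}
Lemma \ref{moll} gives $P_t=O(\tau)$ and $(\tau^2R)_t=O(\tau^3)$. In $\langle[S,K]v,g_1\rangle$ we use \eqref{comm} and integrate the first term by parts. This yields
$$|\mathcal E|\le\frac12\|Sv\|^2+C\int_G\big(\tau e+\theta^2f^2+|\nabla g_1|^2+\tau^2g_1^2\big).$$
Inserting these bounds and \eqref{sq} in \eqref{ident}, we find
$$\E\int_Q\big(|Sv|^2+4\mu\tau^3R^2v^2\big)\le C\,\E\int_Q\tau e+C\mathcal N .$$
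Now $R$ is bounded below outside $\cO'$, and $|\nabla v|^2\le C(D+\tau^2Rv^2)$. Using \eqref{D} with $m=\mu\tau$, we conclude that
$$\mu\,\E\int_Q\tau e\le C\mu\,\E\int_{Q'}\tau^3v^2+C\,\E\int_Q\tau e+C\mathcal N .$$
The middle term is absorbed when $\mu$ is large.
\end{proof}

If $B$ is not tangent to $\Gamma$, then $Kv$ need not vanish there, and the computation above does not extend to the boundary. The last lemma handles the boundary layer by an energy estimate.

\begin{lm}\label{layer}
Let $(A,B)$ be bounded and satisfy \eqref{par}. Every admissible solution of \eqref{fw} with $F=0$ and $g=0$ satisfies
$$\E\int_Q\sigma^2\theta_0^2\big(|\nabla z|^2+\eta^{-2}z^2\big)\le C\,\E\int_Q\theta^2(f^2+z^2).$$
\end{lm}

\begin{proof}
The weight $m=\sigma^2\theta_0^2$ depends only on $t$, and $|m'|\le4\sigma^{3/2}m$. By admissibility, $m\E\|z\|^2\to0$ along a sequence $t\to0$. It\^o's formula and \eqref{par} give
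$$c_0\E\int_Qm|\nabla z|^2\le\E\int_Q\big(4\sigma^{3/2}mz^2+2m|fz|\big).$$
Where $\eta\le\sigma^{-7/8}$, we have $\sigma^{3/2}\le\sigma^{-1/4}\eta^{-2}$. Elsewhere, \eqref{wts} gives $\sigma^{3/2}m\le\sigma^{7/2}e^{-2\sigma^{1/8}}\theta^2\le\theta^2$. Also $m\eta^2\le\theta^2$, so
$$2m|fz|\le\varepsilon m\eta^{-2}z^2+\varepsilon^{-1}\theta^2f^2.$$
Since $\eta$ is comparable to the distance to $\Gamma$, Hardy's inequality gives $\|z/\eta\|\le C\|\nabla z\|$. The claim follows for small $\varepsilon$ and large $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{carl}]
Let
$$\mathcal R=\E\int_Q\theta^2(f^2+\tau^2|F|^2+\tau^2g^2)+I(z),$$
which we may assume finite. The process $z$ solves \eqref{fw} with coefficients $(\tilde A,\tilde B)$ and sources
$$f,\qquad \tilde F=F+(A-\tilde A)\nabla z,\qquad\tilde g=g+(B-\tilde B)\cdot\nabla z .$$
By Lemma \ref{moll}, $\E\int_Q\theta^2\tau^2(|\tilde F|^2+\tilde g^2)\le C\mathcal R$. Let $w$ be given by Lemma \ref{lift} for these data. Then $\mu I(w)\le C\mathcal R$, because $\mu\le\tau$. The difference $z_1=z-w$ has the single source $f_1=f+M\tau^2w$, and $\E\int_Q\theta^2(f_1^2+z_1^2)\le C\mathcal R$.

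Let $\chi=\chi_0(\sigma\eta)$, where $\chi_0$ is smooth with values in $[0,1]$, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Then $u=\chi z_1$ has the sources
$$f_2=\chi f_1+\chi_tz_1-2\tilde A\nabla\chi\cdot\nabla z_1-\dv(\tilde A\nabla\chi)z_1,\qquad g_2=-z_1\tilde B\cdot\nabla\chi .$$
The functions $f_2-\chi f_1$, $g_2$ and $z_1-u$ are supported in $\{\sigma\eta\le2\}$. On this set $\theta\le C\theta_0$, $\tau\le C\sigma$ and $\sigma\le2/\eta$. Therefore
$$|f_2-\chi f_1|+|\nabla g_2|+\tau|g_2|+\tau|\nabla(z_1-u)|+\tau^2|z_1-u|\le C\sigma\big(|\nabla z_1|+|z_1|/\eta\big).$$
Lemma \ref{layer} now shows that $\mu I(z_1-u)\le C\mathcal R$, and that the quantity $\mathcal N$ of Lemma \ref{int} for $u$ is at most $C\mathcal R$. Adding the estimates for $u$, $z_1-u$ and $w$ gives
$$\mu I(z)\le C\mu\,\E\int_{Q'}\theta^2\tau^3z^2+C\mathcal R .$$
Since $C$ does not depend on $\mu$, we can fix $\mu\ge2C$ and absorb the term $I(z)$ in $\mathcal R$.
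\end{proof}

\begin{rmk}\label{obs}
The terms $a_1z$, $B_1\cdot\nabla z$ and $a_2z$ are absorbed by taking $\lambda$ large. Hence, under \eqref{par} and \eqref{reg}, uncontrolled solutions of \eqref{state} satisfy $\E\|y(T)\|^2\le C\,\E\int_{Q_0}y^2$, and they vanish identically if they vanish on $Q_0$. Theorem \ref{uc} shows that both conclusions can fail for H\"older continuous $B_2$.
\end{rmk}

The backward estimate follows by a reduction to a pathwise equation. A different samplewise reduction, for controls, appears in \cite{LW}.

\begin{thm}\label{back}
Let $(A,0)$ satisfy \eqref{par} and \eqref{reg}, and take $\mu,\lambda_0$ as in Theorem \ref{carl}. For $\lambda\ge\lambda_0$, every weak solution of $d\phi+\cL\phi\,dt=(f+\nabla\cdot F)\,dt+\Phi\,dW$ with $\phi=0$ on $\Sigma$ satisfies
$$I(\phi)\le C\Big[\E\int_{Q'}\theta^2\tau^3\phi^2+\E\int_Q\theta^2\big(f^2+\tau^2|F|^2+\tau^2\Phi^2\big)\Big].$$
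\end{thm}

\begin{proof}
Take $w$ from Lemma \ref{lift} with $B=0$, no divergence source and $g=\Phi$. Almost surely,
$$(\partial_t+\cL)(\phi-w)=f+M\tau^2w+\nabla\cdot(F-2A\nabla w).$$
The weights are invariant under $t\mapsto T-t$. Reverse time, apply the deterministic case of Theorem \ref{carl} to each path, and take expectations. Lemma \ref{lift} bounds all the terms containing $w$.
\end{proof}

\begin{lm}\label{coupled}
Under the assumptions of Theorem \ref{main}, choose $\cO'\Subset\cO\cap\cO_d$. For large $\lambda$, the solutions of \eqref{adj} satisfy
$$I(\phi)+I(h)\le C\Big[\E\int_{Q_0}\theta^2\tau^7\phi^2+\E\int_Q\theta^2\tau^5\Phi^2\Big].$$
\end{lm}

\begin{proof}
Apply Theorem \ref{carl} to $h$ with $B=B_2$, and Theorem \ref{back} to $\phi$. After absorbing the lower order and coupling terms,
$$I(\phi)+I(h)\le C\,\E\int_{Q'}\theta^2\tau^3(\phi^2+h^2)+C\,\E\int_Q\theta^2\tau^2\Phi^2 .$$
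Let $m=\zeta\theta^2\tau^3$, where $0\le\zeta\in C_c^\infty(\cO\cap\cO_d)$ equals $1$ on $\cO'$. It\^o's formula for $\langle mh,\phi\rangle$ gives
$$\E\int_Qm(h^2+\varrho\phi^2)=\E\int_Q\big[(\cL m-m_t)h\phi+2\phi A\nabla m\cdot\nabla h+h\nabla m\cdot(\phi B_1+\Phi B_2)\big].$$
We have $|\cL m|+|m_t|+\tau|\nabla m|\le C\theta^2\tau^5\one_{\cO}$. So the right-hand side is at most
$$\varepsilon I(h)+C_\varepsilon\E\int_{Q_0}\theta^2(\tau^7\phi^2+\tau^5\Phi^2),$$
and a small $\varepsilon$ gives the result.
\end{proof}

\section{Null controllability result}\label{s4}

\begin{prop}\label{observ}
Under the assumptions of Theorem \ref{main}, there are $C,C_1>0$ such that the solutions of \eqref{adj} satisfy
$$\|\phi(0)\|^2+\sum_i\E\int_Q\rho^{-2}|\psi^i|^2\le C\,\mathcal Y,\qquad\mathcal Y=\E\int_{Q_0}\phi^2+\E\int_Q\Phi^2 .$$
\end{prop}

\begin{proof}
Fix $\lambda$ in Lemma \ref{coupled}, so that $I(\phi)+I(h)\le C\mathcal Y$. There is then $t_0\in(T/2,3T/4)$ with $\E\|\phi(t_0)\|^2+\E\|h(t_0)\|^2\le C\mathcal Y$. Since $h(0)=0$, It\^o's formula gives
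$$\E\int_0^{t_0}\!\!\int_G\big(\one_{\cO_d}h^2+\varrho\phi^2\big)=\E\langle\phi(t_0),h(t_0)\rangle\le C\mathcal Y .$$
The energy estimate for the backward equation now yields $\sup_{t\le t_0}\E\|\phi(t)\|^2\le C\mathcal Y$. Choose $C_1$ so that $\rho^{-1}\le\theta$ for $t\ge T/2$. Then $\E\int_Q\rho^{-2}\phi^2\le C\mathcal Y$. Finally, $\E\|\psi^i(t)\|^2\le C\,\E\int_0^t\|\phi\|^2$ and $\rho$ is increasing, which gives the bound for $\psi^i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{observ}, the map
$$(\phi|_{Q_0},\Phi)\longmapsto-\langle y_0,\phi(0)\rangle-\sum_i\alpha_i\E\int_0^T\!\!\int_{\cO_d}y_{i,d}\psi^i$$
is a well defined linear functional on a subspace of $\mathcal U$. Its squared norm is bounded by the right-hand side of the estimate in the theorem. Let $(u_1,u_2)$ represent it, with the same norm. By \eqref{dual}, $\E\langle y(T),\phi_T\rangle=0$ for every $\phi_T$, so $y(T)=0$. The null leader pairs thus form a nonempty closed affine subspace of $\mathcal U$, and this subspace has a unique element of least norm.
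\end{proof}

\section{Lack of controllability for H\"older noise}\label{s5}

In this section $G$ is the unit disc, with polar coordinates $(r,\vartheta)$. Thus $B_2\cdot\nabla=b(r)\partial_\vartheta$. We write $\Delta_r=\partial_r^2+r^{-1}\partial_r$, and we also use the depth $s=1-r$.

A \emph{$\delta$-triple} on a ring $\cA=\{\rho_1<r<\rho_2\}$ consists of adapted coefficients $a,B$, defined for $t\ge0$, and a deterministic function $b(r)$, all vanishing outside $\cA$, such that
$$|a|+|B|\le\delta,\qquad|b(r)-b(r')|\le\delta\,\omega(|r-r'|).$$
We seek solutions of the form $e^{\Lambda t}h$, which leads to
\begin{equation}\label{red}
dh=[(\Delta-\Lambda)h+ah+B\cdot\nabla h]\,dt+b\,\partial_\vartheta h\,dW .
\end{equation}

Suppose that the $h_i$ solve \eqref{red} with $a=0$ and $B=0$, and that the $\chi_i$ are radial cutoffs. Put $h=\sum\chi_ih_i$ and $f=\sum[\Delta,\chi_i]h_i$. If $(h,\nabla h)\neq0$ wherever $f\ne0$, then $h$ solves \eqref{red} with
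\begin{equation}\label{absorb}
(a,B)=-\frac{f\,(h,\nabla h)}{h^2+|\nabla h|^2}\quad\text{where }f\ne0,\qquad(a,B)=0\quad\text{elsewhere}.
\end{equation}
So a mode can be switched on or off, with small $a$ and $B$, wherever another mode dominates it.

\subsection{A ring that stops a solution}

\begin{lm}\label{wkb}
Let $k(s)$ be a complex $C^1$ function on a subinterval of $[0,1/2]$, with $\operatorname{Re}k\ge\kappa/2$ and $|k|+|k'|\le C\kappa$. For large $\kappa$, the equation $\Delta_rU=k^2U$ has a solution without zeros such that $-\partial_sU/U=k+O(1)$. It can be taken positive if $k$ is real.
\end{lm}

\begin{proof}
For $U=\exp(-\int(k+d)\,ds)$, the equation becomes $d'=(2k+d+1/r)d+k/r-k'$. Start from $d=0$ at the right endpoint. Then $-|d|'\le-(\kappa-|d|)|d|+2C\kappa$, so $|d|\le4C$ on the whole interval.
\end{proof}

Let $-2\kappa^2\le\Lambda\le\frac34\kappa^2$ and $\kappa'=(\kappa^2-\Lambda)^{1/2}$. Apply the lemma with $k=\kappa+i\kappa'$, and let $R$ be any nonzero multiple of the solution. We call
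$$\Theta=\operatorname{Re}\big(e^{2i\kappa\kappa't}R\big)$$
a \emph{wave of rate $\kappa$} with profile $R$. It solves $\Theta_t=(\Delta-\Lambda)\Theta$. Being radial, it solves \eqref{red} with $a=0$, $B=0$ for every $b$. Since $\kappa'\ge\kappa/2$,
\begin{equation}\label{wave}
C^{-1}|R|\le|\Theta|+|\nabla\Theta|\le C\kappa|R|,\qquad\partial_s\log|R|=-\kappa+O(1).
\end{equation}

\begin{prop}\label{ring}
Fix $\frac12<\rho_1<\rho_2<1$, $\delta>0$ and $C_0>0$. The following holds for all large $\kappa$. Let $-2\kappa^2\le\Lambda\le\frac34\kappa^2$, and let $h^0(x)$ solve $\Delta h^0=\Lambda h^0$ near $\overline\cA$. Suppose that a positive function $E(r)$ satisfies
$$E'\ge1.05\,\kappa E,\qquad\kappa^{-C_0}E\le|h^0|+|\nabla h^0|\le\kappa^{C_0}E\qquad\text{on }\overline\cA .$$
Then there are a $\delta$-triple on $\cA$ and a weak solution $h$ of \eqref{red} in $\cA$, lying in $L^2_{\mathcal F}(0,T;H^1(\cA))$ for every $T$, such that $h=h^0$ near $r=\rho_2$ and $h=0$ near $r=\rho_1$. Moreover $|h|\le\kappa^CE(\rho_2)$, with $C$ independent of $\kappa$.
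\end{prop}

\begin{proof}
It suffices to produce a $C\delta$-triple with $C$ independent of $\delta$. Divide $\cA$ into six rings of equal width, numbered from the outside.

\emph{Step 1: the first wave.} Let $\Theta_0$ be a wave of rate $\kappa_0=\kappa$, with profile $R_0$ normalized by $|R_0|=E$ in the middle of the second ring. For some $c>0$, we have $|R_0|\le e^{-c\kappa}E$ on the first ring and $E\le e^{-c\kappa}|R_0|$ on the third. On these three rings take $b=0$. Switch $\Theta_0$ on in the first and $h^0$ off in the third. The coefficients \eqref{absorb} are exponentially small.

In the fourth ring $h=\Theta_0$, and we let $b$ rise smoothly to a constant $b_0\in(0,1)$. In the sixth ring $h$ will vanish, and we let $b$ return to $0$. We fix $b_0$, independently of $\kappa$, so small that these two transitions have modulus of continuity at most $\delta\omega$. This is possible because $\omega(s)\ge\omega(1)s$ on $[0,1]$.

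\emph{Step 2: the scales.} Let $s_0$ be the depth of the middle of the fifth ring, and define
$$l_j=\kappa_j^{-1/4},\qquad\nu_j=\delta b_0\,\omega(l_j),\qquad\kappa_{j+1}=(1+\nu_j/10)\kappa_j,\qquad s_{j+1}=s_j+12\,l_j .$$
Then $\kappa_j\to\infty$. Below, $o(\cdot)$ refers to $\kappa_0\to\infty$ and is uniform in $j$. Concavity and \eqref{osg} imply $\omega(l)/l\to\infty$ as $l\to0$. Hence $l_j=o(\nu_j)$, and also $\nu_j=o(1)$. Since $l_j-l_{j+1}\ge\nu_jl_j/C$,
$$\sum_jl_j\le\frac C{\delta b_0}\int_0^{l_0}\frac{ds}{\omega(s)}=o(1).$$
So all the layers $[s_j,s_{j+1}]$ fit in the fifth ring.

In layer $j$ we replace a wave $\Theta_j$ of rate $\kappa_j$ by a wave $\Theta_{j+1}$ of rate $\kappa_{j+1}$. Their profiles are $R_j$ and $R_{j+1}$. In Steps 3 and 4 we drop the index $j$ from $\kappa,l,\nu$, and put $X=(s-s_j)/l$ and $H=\nu\kappa l\ge\kappa^{1/2}$. The \emph{level} of a positive function $F$ is $H^{-1}\log(F/|R_j|)$. Multiplication by a fixed power of $\kappa$ changes levels by $o(1)$.

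\emph{Step 3: a mode that feels the noise.} For an integer $n$, put
$$k^2=\Lambda+n^2(r^{-2}-b^2/2).$$
The radius varies by $O(l)=o(\nu)$ for $-1\le X\le12$. We can therefore choose $n$, comparable to $\kappa$, and then $b_1\in(0,b_0)$, such that
$$k=(1-\nu+o(\nu))\kappa\ \text{ when }b=b_0,\qquad k=(1+13\nu+o(\nu))\kappa\ \text{ when }b=b_1 .$$
We have $b_0-b_1\le C\nu/b_0=C\delta\omega(l)$. In the layer set $b=b_0-(b_0-b_1)\zeta(X)$, where $\zeta\in C_c^\infty(6,12)$ is fixed, $0\le\zeta\le1$, and $\zeta=1$ on $[7,11]$. By concavity, each such bump has modulus at most $C\delta\omega$. The bumps have disjoint supports, so the same is true of their sum.

In the rest of this step we use this formula for $b$ on $-1\le X\le11$. By It\^o's formula, $Y=\operatorname{Re}\big(e^{in(\vartheta+bW)}v\big)$ solves \eqref{red} with $a=0$, $B=0$ provided that $v(t,s)$ is adapted and
\begin{equation}\label{path}
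v_t=\mathcal Pv,\qquad\mathcal Pv=e^{-inbW}\Delta_r\big(e^{inbW}v\big)-k^2v .
\end{equation}
Let $U>0$ be given by Lemma \ref{wkb} for the constant value $b=b_0$. Normalize it to have level $X-2+o(1)$. Let $\chi(X)$ be a cutoff equal to $1$ for $X\le5$ and to $0$ for $X\ge6$. We take $v=\chi U+w$, where
$$w_t=\mathcal Pw+[\Delta_r,\chi]U\quad(-1<X<11),$$
with zero initial and boundary values. For almost every path this is a linear parabolic problem whose coefficients are smooth in $s$ and H\"older continuous in $t$. It has a unique classical solution, which is adapted. Since $b=b_0$ on the support of $\chi$, the function $v$ solves \eqref{path}.

Where $w\ne0$, Kato's inequality $\operatorname{Re}(\bar p\,\Delta_rp)\le|p|\,\Delta_r|p|$, applied to $p=e^{inbW}w$, gives
$$\partial_t|w|\le\Delta_r|w|-k^2|w|+\kappa^2U\one_{\{5\le X\le6\}} .$$
The Brownian path no longer appears. Let $q$ be a smooth nondecreasing function equal to $(1-2\nu)\kappa$ for $X\le7$ and to $(1+12\nu)\kappa$ for $X\ge8$, with $\partial_sq=O(\nu\kappa/l)$. Define $Z$ by $\partial_sZ=-qZ$ and $Z=U$ at $X=5$. Then $Z\ge U$ on $[5,6]$. Since $k^2-q^2\ge\nu\kappa^2$,
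$$(k^2-\Delta_r)Z=(k^2-q^2+\partial_sq-q/r)Z\ge Z .$$
The maximum principle gives $|w|\le\kappa^2Z$ for all $t\ge0$.

Near $X\in[0,4]\cup[9,10]$, the function $b$ is locally constant and $w_t=(\Delta_r-k^2)w$. Interior estimates at scale $1/\kappa$, with $w$ extended by zero to $t<0$, give $|\partial_sw|\le C\kappa^3Z$ there. The level of $Z$ is $2X-7+o(1)$ for $X\le7$. It is at most $9+o(1)$ at $X=8$, and so at most $-3+o(1)$ on $[9,10]$. In particular $|v|=(1+o(1))U$ on $[0,4]$. Also $|Y|+|\nabla Y|\ge|v|$, as one sees from the angular derivative. Hence, up to $o(1)$ and almost surely for all $t\geq0$, the level of $|Y|+|\nabla Y|$ is
\begin{equation}\label{lev}
\le-1\ \text{ on }[0,1],\qquad\ge1\ \text{ on }[3,4],\qquad\le-3\ \text{ on }[9,10].
\end{equation}

\emph{Step 4: the exchange.} Normalize $\Theta_{j+1}$ so that $|R_{j+1}|$ has level $(3-X)/10+o(1)$. With fixed cutoffs in $X$, we switch $Y$ on in $[0,1]$, replace $\Theta_j$ by $\Theta_{j+1}$ in $[3,4]$, and switch $Y$ off in $[9,10]$. In these three zones the mode that is not being cut is $\Theta_j$, $Y$ and $\Theta_{j+1}$, respectively. By \eqref{wave} and \eqref{lev}, its level exceeds that of the modes being cut by at least $1-o(1)$. So the coefficients \eqref{absorb} are bounded by $e^{-H/2}$.

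\emph{Step 5: summation.} In layer $j$, the functions $|h|$ and $|f|$ are at most $\kappa_j^C|R_j(s_j)|$. The same bound holds for $|v|$ on $[0,10]$, and for $|\nabla h|$ outside $4\le X\le9$. By \eqref{path}, $p=e^{inbW}v$ satisfies
$$\partial_t|p|^2=\Delta_r|p|^2-2|\partial_sp|^2-2k^2|p|^2 .$$
Testing with a cutoff supported in $3<X<10$ shows that the integral of $|\nabla h|^2$ over $(0,T)$ and the whole layer is at most $(1+T)\kappa_j^C|R_j(s_j)|^2$.

Finally, $|R_{j+1}(s_{j+1})|\le\exp(-\kappa_j^{3/4})|R_j(s_j)|$ and $\kappa_{j+1}\le2\kappa_j$. The series of cut-off modes therefore converges uniformly and in $L^2_{\mathcal F}(0,T;H^1)$, and the series of commutator terms converges uniformly. The sum is a weak solution of \eqref{red} in all of $\cA$. It vanishes for $s\ge\lim s_j$ and obeys the stated bound.
\end{proof}

We use the following standard facts on Bessel functions \cite[\S\S10.19--10.21, 10.41]{DLMF}. The first positive zero $j_n$ of $J_n$ satisfies $j_n/n\to1$. As $n\to\infty$,
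\begin{equation}\label{debye}
\begin{aligned}
\partial_z\log J_n(nz)&=n\big(\sqrt{z^{-2}-1}+o(1)\big),\\
\partial_z\log I_n(nz)&=n\big(\sqrt{z^{-2}+1}+o(1)\big),
\end{aligned}
\end{equation}
locally uniformly in $0<z<1$ and in $z>0$, respectively.

\begin{proof}[Proof of Theorem \ref{uc}]
Apply Proposition \ref{ring} on $\{0.55<r<0.6\}$, with a small multiple of $\delta$ and with
$$\kappa=n,\qquad\Lambda=-j_n^2,\qquad E=J_n(j_nr),\qquad h^0=E\cos n\vartheta .$$
Its hypotheses hold for large $n$ by \eqref{debye}. Extend $h$ by $h^0$ outside the ring and by $0$ inside it. Then $y=e^{\Lambda t}h$ is the required solution, with $(a_1,B_1)=(a,B)$.
\end{proof}

\subsection{Adjoint solutions that the leaders do not see}
To defeat the leaders we must also stop $\phi$, and we must do so with $\Phi=0$. We use the source $h\one_{\cO_d}$ to cancel $\phi$, and then Proposition \ref{ring} to stop $h$.

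\begin{prop}\label{cell}
Let $c,\delta>0$ and $0.55<\rho_1<\rho_2<0.6$. There exist $\Lambda>0$, nonempty open sets $\mathcal V,\mathcal D\subset\cA$ of measure at most $\delta$, a $\delta$-triple on $\cA$, a deterministic function $\phi\in H^1_0(G)$, and a process $h$ lying in $L^2_{\mathcal F}(0,T;H^1_0(G))$ for every $T$, such that
\begin{equation}\label{cellsys}
\begin{aligned}
&(\Delta+\Lambda)\phi+a\phi-\nabla\cdot(\phi B)=h\one_{\mathcal D},\\
&dh=[(\Delta-\Lambda)h+ah+B\cdot\nabla h+c\phi\one_{\mathcal V}]\,dt+b\,\partial_\vartheta h\,dW .
\end{aligned}
\end{equation}
Moreover $\|\phi\|=1$ and $\|h(0)\|\le\delta$. Both $\phi$ and $h$ vanish for $r\le\rho_1$, and both are $C^1$ functions of $x$ alone for $\rho_2\le r\le1$.
\end{prop}

\begin{proof}
Fix $\rho_1<r_2<r_1<r_0<\rho_2$. Let $m$ be a large integer and $\Lambda=j_{2m}^2=(4+o(1))m^2$. Constants may depend on $c$ and on the radii, but not on $m$. We write $p\approx q$ if $m^{-C}q\le p\le m^Cq$, and $p\ll q$ if $|p|\le e^{-m/C}q$. Put
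$$F(r)=\frac{J_{2m}(\sqrt\Lambda\,r)}{J_{2m}(\sqrt\Lambda\,r_0)},\qquad E_j(r)=\frac{I_{jm}(\sqrt\Lambda\,r)}{I_{jm}(\sqrt\Lambda\,r_0)}\quad(j\ge1).$$
By \eqref{debye}, on $[0.55,0.6]$,
$$F'/F=m\big(\sqrt{4r^{-2}-4}+o(1)\big),\qquad E_1'/E_1=m\big(\sqrt{r^{-2}+4}+o(1)\big).$$
The maximum principle gives $E_j\le(r/r_0)^{jm}$ for $r\le r_0$. Since $3r^{-2}>8$ on this interval, for every fixed $p$ we have
\begin{equation}\label{dom}
F\ll E_1\ll1,\qquad\sum_{j\ge2}(jm)^pe^{pj}E_j\ll E_1\qquad\text{for }\rho_1\le r\le\tfrac12(r_0+r_1).
\end{equation}

\emph{Step 1: the outer solution.} Let $\Psi\neq0$ solve
$$\Delta_r\Psi+(\Lambda-m^2r^{-2})\Psi=0,\qquad\Psi(1)=0.$$
On $[0.55,1]$ the potential is positive and comparable to $m^2$. By Sturm comparison, $\Psi$ has a zero $r_*=r_1+O(1/m)$. Normalize $\Psi'(r_*)=1$. The energy $\Psi'^2+(\Lambda-m^2r^{-2})\Psi^2$ has bounded logarithmic derivative, so $|\Psi|\le C$ on $[0.55,1]$.

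For a parameter $|\xi|\le1$, set
$$\phi^{\rm out}=F\sin2m\vartheta+\xi\Psi\sin m\vartheta,\qquad\mathcal V=\{r_0<r<r_0+1/m,\ \cos m\vartheta>0\}.$$
Then $(\Delta+\Lambda)\phi^{\rm out}=0$ for $r>0$, and $\phi^{\rm out}=0$ on $\Gamma$. Let $h^0\in H^1_0(G)\cap C^1(\overline G)$ solve $(\Lambda-\Delta)h^0=c\phi^{\rm out}\one_{\mathcal V}$. The maximum principle gives $|h^0|\le C$. The source is odd and $2\pi/m$-periodic in $\vartheta$, so
$$h^0=\sum_{j\ge1}g_jE_j(r)\sin jm\vartheta\quad(r<r_0),\qquad|g_j|\le C .$$

We have $g_1=g'+\xi g''$ with $|g''|\le C$, and we claim that $g'\approx1$. For $\xi=0$, the coefficient $h_1(r)$ of $\sin m\vartheta$ in $h^0$ satisfies
$$(\Lambda+m^2r^{-2}-\Delta_r)h_1=\frac{4c}{3\pi}F\,\one_{(r_0,r_0+1/m)} .$$
It is nonnegative by the maximum principle, and $F\ge1$ on the support of the source. Comparison with the Dirichlet problem on $(r_0-1/m,r_0+2/m)$, rescaled by $m$, gives $g'=h_1(r_0)\ge m^{-2}/C$.

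\emph{Step 2: the inner solution.} Put $E_*=E_1(r_*)$. For $|r-r_*|\le4m^{-2}$ we have $\Psi'=1+o(1)$ and $E_1=(1+o(1))E_*$. So there is $d\in(\frac12m^{-2},2m^{-2})$ with
\begin{equation}\label{orth}
\int_{r_*-m^{-2}}^{r_*+d}E_1\Psi\,r\,dr=0 .
\end{equation}
Let $\mathcal D=\{r_*-m^{-2}<r<r_*+d\}$. Let $P_j$ solve
$$(\Delta_r+\Lambda-j^2m^2r^{-2})P_j=E_j\one_{\mathcal D},\qquad P_j=0\ \text{ for }r\le r_*-m^{-2}.$$
For $r\le r_*+4m^{-2}$, Gronwall's inequality gives $|P_j|+|P_j'|\le Ce^{Cj/m}\sup_{\mathcal D}E_j$. By \eqref{dom}, the series $\phi^{\rm in}=\sum_jg_jP_j\sin jm\vartheta$ converges in $H^2$ on that disc. It solves $(\Delta+\Lambda)\phi^{\rm in}=h^0\one_{\mathcal D}$ there, and vanishes for $r\le r_*-m^{-2}$.

By \eqref{orth}, the Wronskian of $P_1$ and $\Psi$ vanishes for $r\ge r_*+d$. Hence $P_1=\varepsilon\Psi$ there. Comparing derivatives at $r_*+d$ gives $\varepsilon=(1+o(1))(d+m^{-2})E_*\ll1$. We now fix
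$$\xi=\frac{\varepsilon g'}{1-\varepsilon g''}.$$
Then $\xi=\varepsilon g_1\approx E_*$ and $g_1\approx1$. The $\sin m\vartheta$ components of $\phi^{\rm in}$ and $\phi^{\rm out}$ now agree for $r\ge r_*+d$.

\emph{Step 3: gluing.} Let $\mathcal J=\{3m^{-2}<r-r_*<4m^{-2}\}$. Take a radial cutoff $\chi$ that passes from $0$ to $1$ inside $\mathcal J$, and a nonzero radial bump $\zeta\ge0$ supported in $\mathcal J$. Both are rescalings of fixed functions. For a number $\epsilon$ to be chosen, set
$$\phi=\chi\phi^{\rm out}+(1-\chi)\phi^{\rm in}+\epsilon\,\zeta\sin m\vartheta,\qquad f=(\Delta+\Lambda)\phi-h^0\one_{\mathcal D}.$$
The function $f$ is smooth and supported in $\mathcal J$. If $\epsilon=0$, then \eqref{dom} shows that $f$ and $\phi-\xi\Psi\sin m\vartheta$ are $\ll E_*$ on $\mathcal J$, as are their derivatives of any fixed order. Since $\Delta h^0=\Lambda h^0$ on $\mathcal J$,
$$\int_Gh^0(\Delta+\Lambda)(\zeta\sin m\vartheta)=2\pi\Lambda g_1\int E_1\zeta\,r\,dr\approx E_* .$$
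So there is $\epsilon\ll E_*$ for which $\int_Gfh^0=0$, and the preceding bounds still hold.

On $\mathcal J$, the functions $\phi,h^0,f$ are smooth, odd and $2\pi/m$-periodic in $\vartheta$. Their quotients $\tilde\phi,\tilde h,\tilde f$ by $\sin m\vartheta$ are therefore smooth, even and $2\pi/m$-periodic. They satisfy
$$\tilde\phi\approx E_*,\qquad\tilde h\approx E_*,\qquad|\nabla\tilde h|\le m^CE_*,\qquad\tilde f\ll E_* .$$
Let $p=\tilde f\tilde h$ and $\bar p(r)=\pi^{-1}\int_0^{2\pi}p\sin^2m\vartheta\,d\vartheta$. Define a field $V$ by its polar components
$$V^r=\frac{\sin^2m\vartheta}r\int_0^r\bar p(r')r'\,dr',\qquad V^\vartheta=r\int_0^\vartheta(p-\bar p)\sin^2m\vartheta'\,d\vartheta' .$$
Then $\nabla\cdot V=fh^0$, and $V$ is supported in $\mathcal J$ because $\int_Gfh^0=0$. By symmetry, $V^\vartheta$ vanishes at every multiple of $\pi/m$. Hence
$$|V^r|\le C\sup|p|\,\sin^2m\vartheta,\qquad|V^\vartheta|\le C\sup|p|\,|\sin m\vartheta|^3 .$$
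On $\mathcal J$ put
$$B=\frac V{\phi h^0},\qquad a=-\frac{B\cdot\nabla h^0}{h^0},\qquad b=0 .$$
The bounds above give $|a|+|B|\ll1$. The third factor $\sin m\vartheta$ in $V^\vartheta$ compensates the singularity of $\partial_\vartheta h^0/h^0$. We have $ah^0+B\cdot\nabla h^0=0$. The field $\phi B=V/h^0$ is smooth, and its divergence is $f+a\phi$. Thus $(\phi,h^0)$ solves \eqref{cellsys}.

\emph{Step 4: stopping $h^0$.} On the ring $\{\rho_1<r<r_2\}$ we have $\phi=0$, and $|h^0|+|\nabla h^0|\approx E_1$ by \eqref{dom}. Take $\kappa=\sqrt6\,m$ and $E=E_1$. Then $\Lambda/\kappa^2\to2/3$. Also $E'\ge1.05\,\kappa E$ for large $m$, because $r^{-2}+4>6.7$. Proposition \ref{ring} replaces $h^0$ on this ring by a process $h$, which we extend by $0$ inside and by $h^0$ outside. The first equation in \eqref{cellsys} is not affected.

Finally, $|h|\le m^C$. On the other hand $\|\phi\|\ge e^{m/C}$, because $F$ grows exponentially on $(r_0,\rho_2)$. Divide $\phi$ and $h$ by $\|\phi\|$ and take $m$ large.
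\end{proof}

\subsection{Proof of Theorem \ref{neg}}
Choose disjoint rings $\cA_k\Subset\{0.55<r<0.6\}$, $k\ge1$, each surrounding the previous one. Let $(c_k)$ enumerate the positive rationals. Apply Proposition \ref{cell} successively on $\cA_k$, with $c=c_k$ and a number $\delta_k$ in place of $\delta$, and index the resulting objects by $k$. Let $M_k\ge1$ bound the $C^1$ norms of $\phi_k$ and $h_k$ on the region between $\cA_k$ and $\Gamma$, and put
$$\varepsilon_k=\frac{e^{-k\Lambda_k}}{kM_k}.$$
We choose $\delta_k$ so that
$$\delta_k\le2^{-k}\delta/C,\qquad\delta_k^{1/2}\le2^{-k}\varepsilon_j\quad\text{for all }j<k,$$
where $C\ge1$ depends only on $\omega$. Let $(a_1,B_1,b)$ be the sum of the triples. If $C$ is large enough, these coefficients are of class $(\omega,\delta)$. Set
$$\cO_1=\cO_2=\bigcup_k\mathcal V_k,\qquad\cO_d=\cO\cup\bigcup_k\mathcal D_k,\qquad\mathcal G=\bigcap_{n\ge1}\bigcup_{k\ge n}\{c>0:|c-c_k|<\varepsilon_k\}.$$
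By Baire's theorem, $\mathcal G$ is a dense $G_\delta$ subset of $(0,\infty)$.

Let $T>0$ and $c=\alpha_1/\beta_1+\alpha_2/\beta_2\in\mathcal G$. The set $\mathcal K$ of indices $k\ge T$ with $|c-c_k|<\varepsilon_k$ is infinite. For $k\in\mathcal K$, consider
$$\phi=e^{\Lambda_kt}\phi_k,\qquad\Phi=0,\qquad\psi^i=\frac{e^{\Lambda_kt}h_k}{c\beta_i}.$$
Then $\alpha_1\psi^1+\alpha_2\psi^2=e^{\Lambda_kt}h_k$. These processes vanish on $\cO$ and on the rings $\cA_j$ with $j<k$. By \eqref{cellsys}, they satisfy the differential equations in \eqref{adj} up to errors caused by $c-c_k$ and by the rings with $j>k$. Measure the drift errors in $L^2_{\mathcal F}(0,T;H^{-1}(G))$ and the diffusion errors in $L^2_{\mathcal F}(0,T;L^2(G))$. They are at most
$$Ce^{\Lambda_kT}M_k\Big(|c-c_k|+\sum_{j>k}\delta_j^{1/2}\Big)\le\frac Ck .$$
Also $\|\psi^i(0)\|\le C\delta_k\le C/k$.

Suppose that $y_0$ admits a null leader pair. Identity \eqref{dual} holds for the processes above, up to the pairings of the errors with $y$, $z^i$ and $Z^i$. Its right-hand side is zero, and $y(T)=0$. Therefore
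$$|\langle y_0,\phi_k\rangle|\le C/k\qquad(k\in\mathcal K),$$
where $C$ depends on the controlled solution but not on $k$. If this held for every $y_0\in L^2(G)$, the Banach--Steinhaus theorem would make $(k\phi_k)_{k\in\mathcal K}$ bounded in $L^2(G)$. This contradicts $\|\phi_k\|=1$. \qed

\section{Additional comments and some open problems}\label{s6}

Under \eqref{par} and \eqref{reg}, gradient noise costs no power of the large parameter in the Carleman estimate. For every modulus satisfying \eqref{osg}, it can destroy both unique continuation and hierarchical controllability in the plane. Several questions remain.

\begin{itemize}
\item Moduli between the two regimes, such as $s\log(1/s)$, are not covered. We also make no claim that the time exponent $1/3$ or the weight $\rho$ is optimal.

\item The drift coefficients in Theorem \ref{uc} must be random. Suppose that $A=I$, that $a_1$ and $B_1$ are deterministic, and that an uncontrolled solution vanishes on $Q_0$. For each bounded $\mathcal F_s$-measurable $\xi$, the function $\E[\xi y(t)]$ solves a deterministic parabolic equation on $(s,T)$ and vanishes on $\cO$. It is then zero by Remark \ref{obs}, so $y(s)=0$. It would be interesting to know whether Theorem \ref{main} holds for bounded measurable $B_2$ when the drift is deterministic.

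\item The set $\mathcal G$ that we construct has Lebesgue measure zero. We do not know whether controllability can fail for all cost parameters, or with smooth sets $\cO_i$ and $\cO_d$. Our construction uses the angular variable and does not apply when $N=1$.

\item The second leader cannot be dropped in general. Huang and Liu \cite{HL} have shown that a single localized drift control may fail, even without followers and without gradient noise.
\end{itemize}

\end{document}
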